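\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eqdef}{\mathrel{:=}}
\begin{document}
\title{Lempel--Ziv Parsing with Match-Length-Dependent Windows: Short Proofs of Transfer and Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu recently studied LZ77 codes in which only matches of length at least
$t$ are guaranteed the full window of $W$ symbols. For codes with at most
logarithmic length costs and a literal fallback, he bounded the cost of a
parse in terms of a single-window reference parse. He also showed that
exact greedy parsing is universal for finite-alphabet stationary ergodic
sources when $t=o(\log W)$, with the input length tending to infinity
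before the window. We give short proofs of both theorems in the same
model. The first follows from marking two sets of input positions. The
second follows from a direct count of the greedy phrases: few phrases
carry much information, few words carry little, and a phrase with its
continuation cannot reappear as such within one window. This count
replaces the block decomposition and the Ornstein--Weiss recurrence
theorem, and the converse dispenses with the Shannon--McMillan--Breiman
theorem. The argument also gives more. On $q\ge2$ symbols, universality
holds when $t\le\theta\log_qW$ for a fixed $\theta<1$, and it can fail
when $t\sim\theta\log_qW$ with $\theta>1$.
\end{abstract}

\begin{IEEEkeywords}
Data compression, Lempel--Ziv coding, sliding window, greedy parsing,
universal source coding, redundancy.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
A sliding-window LZ77 coder~\cite{LZ77} describes a repeated word by a
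length and a pointer into the last $W$ symbols. Since a pointer of
$\log W$ bits is expensive for a short word, one may give short matches
smaller windows and reserve the full window for lengths from some
threshold $t$ onward. Wu~\cite{Wu} calls these codes WLZ. Their analysis
has to cope with the fact that a legal match may become illegal when it
is shortened.

Two theorems of~\cite{Wu} show that this does little harm. The transfer
theorem~\cite[Thm.~5.1]{Wu} compares a WLZ parse with an ordinary LZ77
parse. The universality theorem~\cite[Thm.~5.12]{Wu} shows that greedy
WLZ attains the entropy rate when $t=o(\log W)$. Its proof cuts the input
into blocks, charges each block according to whether it recurs, and
averages over the positions of the cuts. It then invokes the
Ornstein--Weiss theorem to show that most blocks recur and the
Shannon--McMillan--Breiman theorem for the converse.

This paper proves both theorems in full, in the model of~\cite{Wu}: fixed
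token costs, at most logarithmic length costs, and literal fallback. No
result of~\cite{Wu} is assumed. The contributions are as follows.
\begin{enumerate}
\item \emph{Transfer by marking} (Theorem~\ref{thm:transfer}). One affine
bound on the cost of a phrase removes the need to treat long phrases,
last starts, and crossing phrases separately. The charges are those
of~\cite{Wu}, and the simplification lies in the bookkeeping. The
reference parse may be any parse with lengths and distances at most $W$.
\item \emph{Universality by counting} (Theorem~\ref{thm:universal}). This
is the main simplification. A deterministic count of the exact greedy
phrases (Lemma~\ref{lem:count}) gives the entropy rate for
finite-alphabet stationary ergodic sources, with no blocks, no reference
parse, and no recurrence times. Beyond elementary properties of entropy,
the proof and its converse use only Birkhoff's ergodic theorem.
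Wu's statement also contains an inequality in terms of recurrence times.
We do not need it, but derive it by marking in
Proposition~\ref{prop:recurrence}.
\item \emph{A larger range of thresholds} (Section~\ref{sec:range}). On
$q\ge2$ symbols, the same count allows $t\le\theta\log_qW$ for any fixed
$\theta<1$, and in this range it gives large-file redundancy
$O((\log\log W)/\log W)$ for each stationary ergodic Markov source. For
every $\theta>1$, some WLZ family with $t\sim\theta\log_qW$ is not
universal.
\end{enumerate}

\emph{Related work.} For a single window, Wyner and Ziv~\cite{WZ94}
proved optimality in expectation by comparing phrases with recurring
blocks, and Jacob and Bansal~\cite{JB13} obtained the almost-sure version
by shifting the blocks; see also~\cite{JainBansal}. The proof
in~\cite{Wu} follows this line, with recurrence supplied by~\cite{OW93}.
Shields~\cite{Shields99} instead treated individual sequences through a
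comparison with LZ78~\cite{LZ78}.

Our count belongs to the older method of counting distinct
phrases~\cite{LZ76,LZ77,LZ78}, and we claim only its adaptation to WLZ
and the resulting short proof. Weighing phrases by a Markov model is the
idea of Ziv's inequality~\cite[Sec.~13.5]{CT06} and of the
empirical-entropy bounds in~\cite{KM99,Ganczorz}. Sudan and
Xiang~\cite{SX19} give a self-contained distinct-phrase analysis of LZ78
on hidden Markov sources, following notes of Gallager. Where those
arguments use convexity, we use a single threshold, much as Ornstein and
Weiss~\cite{OW93} and Shields~\cite[Ch.~II]{ShieldsBook} show that few
distinct words can be short. The observation that equal continuations
must be more than a window apart appears, for one fixed length, in
\cite[Lemma~4.1]{Wu}. The almost-sure converse is due to
Barron~\cite{Barron} and Kieffer~\cite{Kieffer}. We need only its
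upper-limit form, which has a short proof by a standard covering
argument.

\emph{Organization.} Section~\ref{sec:model} states the model.
Section~\ref{sec:transfer} proves the transfer theorem and
Section~\ref{sec:universal} the universality theorem.
Section~\ref{sec:range} records the consequences for redundancy and for
the range of thresholds.

\section{Parsing Model and Notation}
\label{sec:model}
This section recalls the model of~\cite{Wu} and extracts the properties
that the proofs use. Logarithms are binary unless a base is shown.

\emph{Matches and windows.} The input $x_1^n$ is a word over an alphabet
$\Sigma$ of $q$ symbols. A subword $x_i^{i+\ell-1}$ has a \emph{copy at
distance $d$} if $1\le d<i$ and $x_{i+j}=x_{i-d+j}$ for $0\le j<\ell$.
Overlap is allowed. Put $W\eqdef2^B$. All lengths from a minimum $m_0$
through $W$ are supported, and longer ones may or may not be. Each
supported length $\ell$ has a window $W(\ell)\le W$, and a match of that
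length is \emph{admissible} if its distance is at most $W(\ell)$. For a
threshold $t=t_B$ with $m_0\le t\le W$, we have $W(\ell)=W$ whenever
$t\le\ell\le W$.

\emph{Parsers.} A parse divides the input into \emph{phrases}, each a
single literal or an admissible match. The \emph{exact greedy} parser
always takes a longest admissible match, and takes a literal when there
is none. It therefore has the following property.
\begin{itemize}
\item[(G)] If a phrase starts at $i$, and $x_i^{i+r-1}$ with
$t\le r\le W$ has a copy within distance $W$, then the phrase has length
at least $r$.
\end{itemize}

\emph{Code lengths.} A literal costs $b$ bits. A match token of length
$\ell$ costs $a(\ell)+\log W(\ell)$ bits, where
$0\le a(\ell)\le a_0+a_1\log(\ell+1)$, and the constants $b,a_0,a_1\ge0$
do not depend on $B$ or $n$. Under \emph{literal fallback}, a phrase is
sent as its literals if that is cheaper, so it costs at most $b\ell$. The
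code length $C_B(x_1^n)$ is the sum of the phrase costs and a header cost
$\Gamma_n$. Define
\[
 K_m\eqdef\max\{b,\ B+a_0+a_1\log(m+1)\}.
\]
A phrase of length $\ell$ costs at most $K_\ell$. Since $K_\ell$ is
nondecreasing and $K_\ell/\ell$ is nonincreasing, for every $m\ge1$ we
have
\begin{equation}
 \text{cost of a phrase of length }\ell\ \le\ K_m(1+\ell/m).
 \label{eq:affine}
\end{equation}

\emph{Sources.} Let $X$ be a stationary ergodic process over $\Sigma$.
Its entropy rate is $h\eqdef\lim_nH(X_1^n)/n$, and the conditional
entropies $h_k\eqdef H(X_{k+1}\mid X_1^k)$ decrease to
$h$~\cite[Ch.~4]{CT06}. Birkhoff's ergodic theorem states that the
averages of an integrable function over the shifts of $X$ converge almost
surely to its mean. In particular, if an event has positive probability,
then almost surely some shift of $X$ lies in it.

\section{The Transfer Theorem}
\label{sec:transfer}
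This section is deterministic and applies to every parser with literal
fallback. We mark a set $E$ of positions, each paying for one token, and
a set $T$ of positions, each paying for one literal.

\begin{lemma}[Marking]
\label{lem:mark}
Suppose that every phrase of length $\ell$ costs at most
$\alpha+\kappa\ell$, where $\alpha,\kappa\ge0$. For sets
$E,T\subseteq\{1,\ldots,n\}$, let $U$ count the phrases that are disjoint
from $E$ and not contained in $T$. Then
\[
 C_B(x_1^n)-\Gamma_n\le\kappa n+\alpha(|E|+U)+b|T|.
\]
\end{lemma}
\noindent\emph{Proof.}
The phrases contained in $T$ cost at most $b|T|$ by literal fallback.
There are at most $|E|+U$ other phrases, and their lengths sum to at most
$n$. \hfill$\square$

A \emph{reference parse} $P$ divides $x_1^n$ into $Z$ intervals. Each is
either a single literal or a \emph{reference copy}, that is, a subword of
length $\ell_j\le W$ with a copy at a distance $d_j\le W$. The reference
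in~\cite{Wu}, which applies greedy LZ77 separately to consecutive blocks
of $W$ symbols, is one example. Let $\tau(d)$ be the least
$k\in\{m_0,\ldots,W\}$ such that $d\le W(r)$ for all $k\le r\le W$. Thus
$\tau(d)\le t$ for $d\le W$. Put
\[
 \mathcal D(P)\eqdef\sum_j\min\{\ell_j,\tau(d_j)-1\}.
\]

\begin{theorem}[Transfer; {\cite[Thm.~5.1]{Wu}}]
\label{thm:transfer}
Fix a reference parse $P$ and any WLZ parse with literal fallback. Let
$F$ count the phrases that start in some reference copy $j$ with
$r\ge\tau(d_j)$ of its symbols remaining, the starting symbol included,
and that have length less than $r$. Then
\begin{equation}
 C_B(x_1^n)-\Gamma_n\le\frac{K_W}{W}n+K_WZ+b\mathcal D(P)+K_WF.
 \label{eq:transfer}
\end{equation}
For exact greedy parsing, $F=0$ and
\begin{equation}
 C_B(x_1^n)-\Gamma_n\le\frac{K_W}{W}n+[K_W+b(t-1)]Z.
 \label{eq:transfer-greedy}
\end{equation}
\end{theorem}
\noindent\emph{Proof.}
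Let $E$ consist of the last position of each reference interval, and $T$
of the last $\min\{\ell_j,\tau(d_j)-1\}$ positions of each reference
copy. A phrase disjoint from $E$ lies inside one reference copy $j$ and
is shorter than the number $r$ of symbols remaining there. If it is not
contained in $T$, then $r\ge\tau(d_j)$. Hence $U\le F$, and
Lemma~\ref{lem:mark} gives~\eqref{eq:transfer}, because
\eqref{eq:affine} permits $\alpha=K_W$ and $\kappa=K_W/W$.

When $r\ge\tau(d_j)$, the remaining $r$ symbols form an admissible match
at distance $d_j$, so greedy parsing has $F=0$. Finally,
$\mathcal D(P)\le(t-1)Z$. \hfill$\square$

\section{Universality}
\label{sec:universal}
The parser in this section is exact greedy.
Subsection~\ref{sec:count} bounds its number of phrases on an arbitrary
input, and Subsection~\ref{sec:entropy} deduces universality. Neither
uses Section~\ref{sec:transfer}. Subsection~\ref{sec:recurrence} adds the
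recurrence inequality of~\cite{Wu}.

\subsection{Counting the phrases}
\label{sec:count}
Fix an order $k\ge0$ and, for each $v\in\Sigma^k$, a probability
distribution $p(\cdot\mid v)$ on $\Sigma$. The \emph{information} in a
word $u$ of length $\ell$ is
\[
 I(u)\eqdef\sum_{i=k+1}^{\ell}\log\frac1{p(u_i\mid u_{i-k}^{i-1})}
 \in[0,\infty].
\]
Its terms are nonnegative, and $2^{-I(u)}$ is a probability distribution
once the first $k$ symbols are fixed. Hence
\begin{equation}
 I(u)+I(u')\le I(uu'),\qquad
 \sum_{u\in\Sigma^\ell}2^{-I(u)}\le q^k.
 \label{eq:information}
\end{equation}
The next lemma says that almost every phrase accounts for nearly $B$ bits
of information, which is about what its token costs.

\begin{lemma}[Phrase count]
\label{lem:count}
Let $B\ge17$, so that $s\eqdef B-4\log B>0$ and $B^2\le W$. On every
input, the number $N$ of greedy phrases satisfies
\begin{equation}
 N\le\frac{I(x_1^n)}s+\frac n{B^2}
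   +\left(q^t+\frac{q^{k+1}W}{B^2}\right)\left\lceil\frac nW\right\rceil+t.
 \label{eq:count}
\end{equation}
\end{lemma}
\noindent\emph{Proof.}
Call a word \emph{light} if its length is less than $B^2$ and its
information is less than $s$. By the first part
of~\eqref{eq:information}, at most $n/B^2+I(x_1^n)/s$ phrases are not
light. By the second part, there are at most $B^2q^k2^s=q^kW/B^2$ light
words.

Set aside the last $t$ phrases. Extend every other light phrase, of
length $\ell$, along the input to length $r\eqdef\max\{t,\ell+1\}$. At
least $t$ symbols follow the phrase, so this is possible. The extension
is a word of length $t$ or a light word followed by one symbol, which
leaves at most $q^t+q^{k+1}W/B^2$ possibilities.

Since $t\le r\le W$ and $r>\ell$, property (G) shows that the extension
has no copy within distance $W$. Phrases with the same extension
therefore start more than $W$ positions apart, and at most
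$\lceil n/W\rceil$ phrases share any one extension. Adding the counts
gives~\eqref{eq:count}. \hfill$\square$

\subsection{Convergence to the entropy rate}
\label{sec:entropy}
The lower bound is a fact about all lossless codes.

\begin{lemma}[Converse]
\label{lem:converse}
Let $f_n:\Sigma^n\to\{0,1\}^*$ be injective for each $n$. For a
stationary ergodic source, $\limsup_n|f_n(X_1^n)|/n\ge h$ almost surely.
\end{lemma}
\noindent\emph{Proof.}
Otherwise there are $0\le\rho<h$ and $n_0$ such that the event
$\{|f_n(X_1^n)|\le\rho n\text{ for all }n\ge n_0\}$ has positive
probability. Given $\epsilon>0$, ergodicity supplies $J$ such that, with
probability at least $1-\epsilon$, one of the shifts of $X$ by
$0,\ldots,J$ lies in this event. In that case, for $n\ge n_0$, the word
$X_1^{n+J}$ has a length-$n$ subword whose codeword has at most $\rho n$
bits. At most $(J+1)q^J2^{\rho n+1}$ words of length $n+J$ have this
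property. Conditioning on whether $X_1^{n+J}$ is one of them gives
\[
 H(X_1^{n+J})\le1+\log\bigl((J+1)q^J2^{\rho n+1}\bigr)
                 +\epsilon(n+J)\log q.
\]
Dividing by $n$ and letting $n\to\infty$ yields
$h\le\rho+\epsilon\log q$, which is false for small $\epsilon$.
\hfill$\square$

\begin{theorem}[Universality]
\label{thm:universal}
Consider exact greedy WLZ prefix codes as in Section~\ref{sec:model},
with $\Gamma_n=o(n)$ for each fixed $B$. Suppose that
\begin{equation}
 Bq^{t_B}/2^B\longrightarrow0\qquad(B\to\infty),
 \label{eq:threshold}
\end{equation}
which holds in particular when $t_B=o(B)$. Then, for every stationary
ergodic source over $\Sigma$,
\[
 \lim_{B\to\infty}\limsup_{n\to\infty}\frac{C_B(X_1^n)}n=h
 \quad\text{almost surely}.
\]
Match lengths may be capped at $W$.
\end{theorem}
\noindent\emph{Proof.}
Fix $k$, and let $p$ be the conditional law of $X_{k+1}$ given $X_1^k$,
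chosen arbitrarily on contexts of probability zero. The ergodic theorem
gives $I(X_1^n)/n\to h_k$ almost surely. Summing~\eqref{eq:affine} with
$m=B^2$ gives $C_B-\Gamma_n\le K_{B^2}(N+n/B^2)$. By
Lemma~\ref{lem:count}, for $B\ge17$, almost surely
\begin{equation}
 \limsup_{n\to\infty}\frac{C_B(X_1^n)}n
 \le K_{B^2}\left(\frac{h_k}{B-4\log B}
        +\frac{q^{k+1}+2}{B^2}+\frac{q^{t_B}}{2^B}\right).
 \label{eq:rate}
\end{equation}
Since $K_{B^2}=B+O(\log B)$, the right side tends to $h_k$ as
$B\to\infty$. By Lemma~\ref{lem:converse}, the left side is almost surely
at least $h$ for each $B$. These countably many statements hold
simultaneously with probability one, and $h_k\to h$ completes the proof.
\hfill$\square$

\subsection{The recurrence inequality}
\label{sec:recurrence}
The statement of~\cite[Thm.~5.12]{Wu} consists of
Theorem~\ref{thm:universal} for $t_B=o(B)$ and the inequality below. The
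latter is a second application of marking, combined with the choice of a
best shift from~\cite{JB13,Wu}. In a two-sided extension of the source,
put
\[
 R_m\eqdef\inf\{d\ge1:X_{1-d}^{m-d}=X_1^m\},\qquad
 \overline K_m\eqdef B+\max\{b,a_0\}+a_1\log(m+1).
\]

\begin{proposition}[Recurrence inequality]
\label{prop:recurrence}
Fix $B$ and $t\le m\le W$, and let $\Gamma_n=o(n)$. For a stationary
ergodic source, exact greedy WLZ with literal fallback satisfies
\[
 \limsup_{n\to\infty}\frac{C_B(X_1^n)}n
 \le\frac{\overline K_m+b(t-1)}m+b\Pr\{R_m>W\}
 \quad\text{almost surely},
\]
with or without a match cap of $W$.
\end{proposition}
\noindent\emph{Proof.}
A phrase of length $\ell$ costs at most $\overline K_\ell$, which is a
nonnegative, nondecreasing, concave function of real $\ell\ge0$. Its
tangent at $m$ is thus a cost bound $\alpha+\kappa\ell$ with
$\alpha,\kappa\ge0$ and $\alpha+\kappa m=\overline K_m$.

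Let $V$ count the positions $i\le n-m+1$ at which $X_i^{i+m-1}$ has no
copy within distance $W$. By the ergodic theorem,
$V/n\to\Pr\{R_m>W\}$ almost surely. Some residue class modulo $m$ holds
at most $V/m$ of these positions. Cut the input just before each position
of that class, and let $E$ be the set of last positions of the blocks.
Let $T$ contain the incomplete end blocks, the full blocks with no copy
within distance $W$, and the last $t-1$ positions of every other block.
Then
\[
 |E|\le n/m+2,\qquad |T|\le2m+V+(t-1)n/m.
\]
A phrase that is disjoint from $E$ and not contained in $T$ would start
in a block that has a copy within distance $W$, with at least $t$ symbols
remaining, and stop before the block ends. This contradicts (G), so
$U=0$. Apply Lemma~\ref{lem:mark} and divide by $n$. \hfill$\square$

\section{Redundancy and the Range of Thresholds}
\label{sec:range}
This section draws a rate of convergence from~\eqref{eq:rate} and shows
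that the range of thresholds in~\eqref{eq:threshold} has the right
leading constant. Throughout, $q\ge2$.

\begin{corollary}[Markov sources]
\label{cor:markov}
Use the codes of Theorem~\ref{thm:universal}, with
$t_B\le\theta B/\log q$ for a fixed $\theta<1$. For a stationary ergodic
Markov source of order $k$, almost surely
\[
 \limsup_{n\to\infty}\frac{C_B(X_1^n)}n\le h+O\!\left(\frac{\log B}B\right),
\]
where the constant depends only on $q,k,\theta,b,a_0,a_1$.
\end{corollary}
\noindent\emph{Proof.}
In~\eqref{eq:rate}, use $h_k=h\le\log q$ and
$q^{t_B}/2^B\le2^{-(1-\theta)B}$. \hfill$\square$

Bounds of this form are familiar for ordinary LZ77~\cite{Savari}. For
greedy WLZ on nonuniform iid sources, \cite[Sec.~VII-B]{Wu} bounds the
expected large-file redundancy by $O(\sqrt{(\log B)/B}+t_B/B)$.

\begin{proposition}[Failure above the threshold]
\label{prop:failure}
Fix $\theta>1$ and $b>2\log q$. Let $t_B=\lceil\theta B/\log q\rceil$,
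and let $W(\ell)=1$ for $\ell<t_B$. On the uniform iid source, every
parser satisfies
\[
 \liminf_{B\to\infty}\liminf_{n\to\infty}\frac{C_B(X_1^n)}n
 \ge b(1-1/q)>h\quad\text{almost surely}.
\]
\end{proposition}
\noindent\emph{Proof.}
A position with $X_i\ne X_{i-1}$ cannot belong to a match at distance
one. It is therefore sent as a literal unless it lies in a subword of
length $t$ that has a copy within distance $W$. A given subword of length
$t$ has a copy at a given distance with probability at most $q^{-t}$,
overlap included. By the union bound and the ergodic theorem, the
literals almost surely have lower density at least $1-1/q-tWq^{-t}$. The
last term tends to zero as $B\to\infty$, and
$b(1-1/q)\ge b/2>\log q=h$. \hfill$\square$

\section{Conclusion}
\label{sec:conclusion}
In Wu's model, the transfer theorem comes from one affine cost bound and
two marked sets of positions. Universality of exact greedy parsing comes
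from counting the words that can extend a light phrase. The restricted
windows enter that count only through the $q^t$ words of length $t$,
which explains why the threshold can be raised from $o(\log W)$ to any
fixed fraction of $\log_qW$ smaller than one.

Two questions are left open here: what happens for all thresholds with
$t\sim\log_qW$, and what the best constant in Corollary~\ref{cor:markov}
is for a given length code.

\begin{thebibliography}{99}
\bibitem{LZ77} J. Ziv and A. Lempel, ``A universal algorithm for
sequential data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~23,
no.~3, pp.~337--343, 1977.
\bibitem{Wu} Y. Wu, ``Lempel--Ziv parsing with match-length-dependent
windows: Universality and limits,'' arXiv:2610.06530, 2026.
\bibitem{WZ94} A. D. Wyner and J. Ziv, ``The sliding-window Lempel--Ziv
algorithm is asymptotically optimal,'' \emph{Proc. IEEE}, vol.~82, no.~6,
pp.~872--877, 1994.
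\bibitem{JB13} T. Jacob and R. K. Bansal, ``Almost sure optimality of
sliding window Lempel--Ziv algorithm and variants revisited,''
\emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{JainBansal} S. Jain and R. K. Bansal, ``On match lengths, zero
entropy and large deviations, with application to sliding window
Lempel--Ziv algorithm,'' arXiv:1411.1339, 2014.
\bibitem{OW93} D. S. Ornstein and B. Weiss, ``Entropy and data
compression schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~1,
pp.~78--83, 1993.
\bibitem{Shields99} P. C. Shields, ``Performance of LZ algorithms on
individual sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~4,
pp.~1283--1288, 1999.
\bibitem{LZ78} J. Ziv and A. Lempel, ``Compression of individual
sequences via variable-rate coding,'' \emph{IEEE Trans. Inf. Theory},
vol.~24, no.~5, pp.~530--536, 1978.
\bibitem{LZ76} A. Lempel and J. Ziv, ``On the complexity of finite
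sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, no.~1, pp.~75--81,
1976.
\bibitem{CT06} T. M. Cover and J. A. Thomas, \emph{Elements of
Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{KM99} S. R. Kosaraju and G. Manzini, ``Compression of low
entropy strings with Lempel--Ziv algorithms,'' \emph{SIAM J. Comput.},
vol.~29, no.~3, pp.~893--911, 1999.
\bibitem{Ganczorz} M. Ga\'nczorz, ``Entropy bounds for grammar
compression,'' arXiv:1804.08547, 2018.
\bibitem{SX19} M. Sudan and D. Xiang, ``A self-contained analysis of the
Lempel--Ziv compression algorithm,'' arXiv:1910.00941, 2019.
\bibitem{ShieldsBook} P. C. Shields, \emph{The Ergodic Theory of Discrete
Sample Paths}. American Mathematical Society, 1996.
\bibitem{Barron} A. R. Barron, ``Logically smooth density estimation,''
Ph.D. dissertation, Stanford University, 1985.
\bibitem{Kieffer} J. C. Kieffer, ``Sample converses in source coding
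theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~2, pp.~263--268,
1991.
\bibitem{Savari} S. A. Savari, ``Redundancy of the Lempel--Ziv string
matching code,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~2,
pp.~787--791, 1998.
\end{thebibliography}
\end{document}
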